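\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\capa}{cap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SHS}{\mathrm{SHS}}

\title{Locally Repairable Regenerating Codes: How Much of the Repair History Must Be Remembered?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally repairable regenerating code repairs a failed node from $d$ helpers while up to $r$ of the $n$ nodes are unavailable. Ahmad and Wang showed that it can be necessary to choose the helpers dynamically, as a function of the repair history. This work asks how many bits of that history have to be kept. Performance is measured by the min-cut capacity, with storage $\alpha$ per node, traffic $\beta$ per helper, and reconstruction from any $k$ nodes.

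For fixed $d\ge2$ and $r/n$ bounded away from $0$ and $1$, we prove that the capacity with $b$ bits of memory is $\min\{k,\,n(2^{b/r}/n)^{1/(d-1)}\}\cdot\min(\alpha,\beta)$, up to factors polylogarithmic in $n$. If $k$ is also proportional to $n$, then a constant rate requires $(1-o(1))r\log_2 n$ bits, and $(1+\epsilon)r\log_2 n$ bits suffice for every fixed $\epsilon>0$. We also prove a comparison with no polylogarithmic loss. At every $(\alpha,\beta)$, a $b$-bit scheme is no better than the best stationary scheme for $(n-\ell,k,d,r-\ell)$, where $\ell=\lceil9\sqrt{bn}\rceil+4$, provided that $\ell\le\min(r,n-k-1)$. Consequently, for $(n,k,d,r)=(n,3,2,n-4)$, it takes $\Omega(n)$ bits to improve on blind helper selection at all, and $n$ bits attain the optimal tradeoff.
\end{abstract}

\section{Introduction}

\begin{table*}[t]
\caption{Memory and capacity for fixed $d\ge2$, $k=\Theta(n)$, and $r/n$ bounded away from $0$ and $1$. The notation $\tilde\Theta$ hides powers of $\log n$.}
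\label{tab:summary}
\begin{center}
\begin{tabular}{|l||l|l|l|}
\hline
Helper selection & Bits of history kept & Capacity$/\min(\alpha,\beta)$ & Reference\\
\hline\hline
Blind & none & $\Theta(1)$ & \cite{dimakis}\\ \hline
Stationary & none & $\tilde\Theta(n^{1-1/(d-1)})$ & Proposition~\ref{prop:law}; compare \cite{spanoids}\\ \hline
Dynamic & $O(n)$ & $\tilde\Theta(n^{1-1/(d-1)})$ & Proposition~\ref{prop:law}\\ \hline
Dynamic & $\theta r\log n$, $0\le\theta\le1$ & $\tilde\Theta(n^{1-(1-\theta)/(d-1)})$ & Proposition~\ref{prop:law}\\ \hline
Dynamic & $(1+\epsilon)r\log n$, $\epsilon>0$ fixed & $\Theta(n)$ & Corollary~\ref{cor:rate}\\ \hline
\end{tabular}
\end{center}
\end{table*}

Regenerating codes \cite{dimakis} reduce the traffic of node repair, and locally repairable codes \cite{gopalan} reduce the number $d$ of helpers that a repair involves. Locally repairable regenerating codes (LRRCs) \cite{aw1,hollmann} pursue both goals. When $d$ is small, their performance depends heavily on which helpers are chosen.

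Ahmad and Wang \cite{aw} studied this choice when up to $r$ nodes may be temporarily unavailable. They distinguished blind helper selection (BHS), stationary helper selection (SHS), which looks only at the current failure and the current unavailable set, and dynamic helper selection (DHS), which may also look at the time index and at the whole past. For $(n,k,d,r)=(5,3,2,1)$, they proved that no SHS scheme improves on BHS, whereas their clique-avoiding DHS scheme does.

This gain has a cost that the storage-bandwidth tradeoff does not show. The helpers are chosen before they are contacted, so whatever the choice uses about the past must be recorded and kept up to date elsewhere. An SHS scheme needs no such record. The clique-avoiding scheme keeps a graph of parent-child relations, and the definition of DHS places no limit on the record at all. One may therefore ask: \emph{how does the capacity grow with the number of bits that the helper selection remembers?} Would a round-robin counter, a hash of the history, or a short list of recent failures already give the benefit of DHS?

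We answer this question by treating a scheme as an automaton with at most $2^b$ states. Our contributions are as follows.

{\bf Contribution~1:} For fixed $d\ge2$ and $r/n$ bounded away from $0$ and $1$, we determine the capacity for all $b$ and $k$ up to polylogarithmic factors; see Table~\ref{tab:summary}. It is governed by $b/r$, the memory per unavailable node. For two helpers it is $\min\{k,2^{b/r}\}\min(\alpha,\beta)$ up to such factors. The converse is valid for every $r\ge2$, but the construction is shown to match it only in the stated range of $r$.

{\bf Contribution~2:} We show that every scheme with $o(n)$ bits can be forced to act as an SHS scheme on all but $o(n)$ nodes, provided that those nodes can be made unavailable. The resulting bound applies to the whole tradeoff curve and to every $d$. As an application, the five-node example of \cite{aw} extends to a family in which the memory needed to outperform BHS is $\Theta(n)$ bits.

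{\bf Summary:} In the regime of Contribution~1, counters, short hashes and short lists gain at most a polylogarithmic factor over SHS. Beyond that, the gain is exponential in $b/r$ until the capacity reaches the order of $k$.

Section~\ref{sec:problem} defines the model and discusses earlier work. Section~\ref{sec:ifg} collects two facts about cuts. Section~\ref{sec:results} states the results. Sections~\ref{sec:converse} and~\ref{sec:ach} prove the two halves of Contribution~1, and Section~\ref{sec:core} proves Contribution~2. Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{The Parameters}
We use the model of \cite{aw}. Logarithms are to base~2, and $[n]=\{1,\dots,n\}$.

{\bf Parameters $n,k,\alpha$:} There are $n$ nodes, each of storage size $\alpha>0$. Any $k$ of them must suffice to recover the file, where $1\le k\le n-1$.

{\bf Parameters $d,r,\beta$:} At each time $\tau=1,2,\dots$ there is an \emph{event} $(F,U)$. Node $F$ fails, and the nodes of $U\subseteq[n]\setminus\{F\}$ are unavailable, where $|U|\le r$. The newcomer that replaces $F$ downloads $\beta>0$ from each of $d$ helpers outside $U\cup\{F\}$. We assume $1\le d\le n-1-r$. The sequence of events is arbitrary.

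\subsection{Helper Selection With Bounded Memory}
\begin{definition}
A \emph{$b$-bit scheme}, for real $b\ge0$, consists of a set $Q$ of at most $2^b$ states, an initial state, and functions $D_\tau$ and $T_\tau$ for $\tau\ge1$. If the state is $q$ and the event at time $\tau$ is $(F,U)$, then the helper set is $D_\tau(q,F,U)$ and the next state is $T_\tau(q,F,U)$. The scheme is \emph{time-invariant} if these functions do not depend on $\tau$.
\end{definition}

An SHS scheme is a time-invariant scheme with one state. General DHS corresponds to an unrestricted $Q$. The definition charges only for information about the past. The time index, the fixed tables that describe $D_\tau$ and $T_\tau$, and the computation are all free. Our constructions do not use the time index.

\subsection{Memory and Locality in Existing Works}
The works \cite{aw,aw1,hollmann} consider either stationary rules or rules with unrestricted access to the past. Hollmann and Poh \cite{hp} and Song and Yuen \cite{sy} describe a functional-repair code by a collection of admissible states, and \cite{sy} bounds the rate for two and three erasures with no limit on that collection. The networks with memory of Elishco and Barg \cite{eb} concern a data collector that knows the state of the network. To our knowledge, the tradeoff between capacity and the memory of the helper selection has not been studied. A tradeoff between choice and memory is known for balls into bins \cite{agl}, where the inputs are random and no ball is removed.

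The memoryless end of our results is closely related to locally correctable codes \cite{kt,bgt}. Dvir, Gopi, Gu and Wigderson \cite{spanoids} consider fixed systems of inference rules on $n$ elements, in which every element can be inferred from each of $\Omega(n)$ disjoint $d$-sets. They prove that the smallest spanning set has size $\tilde\Theta(n^{1-1/(d-1)})$ in the worst case. The exponent in the stationary row of Table~\ref{tab:summary} is thus theirs. Our Lemma~\ref{lem:merge} adapts their random restriction and contraction argument to rules that change over time, and Lemma~\ref{lem:rules} is a variant of their random construction. The new ingredients are the arguments that connect such rule systems with memory.

\section{Information Flow Graphs and Cuts}\label{sec:ifg}
A scheme and a finite sequence of events determine an information flow graph (IFG) \cite{dimakis}. We call each initial node and each newcomer an \emph{instance}. An instance consists of an in-vertex and an out-vertex, joined by an edge of capacity $\alpha$, and it is \emph{active} until its node fails. The source is joined to the in-vertices of the initial instances by edges of infinite capacity. The in-vertex of a newcomer receives an edge of capacity $\beta$ from the out-vertex of each helper. A data collector receives edges of infinite capacity from $k$ active instances.

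Let $\capa(A)$ be the smallest source-to-collector cut value over all IFGs of a scheme $A$ and all data collectors. Let $C_b(n,k,d,r)$ and $C_{\SHS}(n,k,d,r)$ be the maxima of $\capa(A)$ over $b$-bit schemes and SHS schemes, respectively. Their dependence on $(\alpha,\beta)$ is implicit.

This is the performance measure of \cite{aw}. No code that uses $A$ protects a file larger than $\capa(A)$ \cite{ahlswede}. For integers $\alpha,\beta$ and any prescribed number of repairs, random linear network coding over a large field attains $\capa(A)$ \cite{ho}. Its coefficients travel with the packets and are not seen by the helper selection.

Given a set $Z$ of newcomers, call an instance \emph{covered} if it belongs to $Z$, or if it is a newcomer all of whose helpers are covered. Given a cut of finite value, call an instance \emph{inner} if its out-vertex lies on the side of the data collector. The $k$ instances read by the collector are inner.

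\begin{lemma}\label{lem:cuts}
(a) If $k$ active instances of some IFG of $A$ are covered, then $\capa(A)\le|Z|\min(\alpha,d\beta)$.

(b) In a finite cut, the cut edges that end in an inner instance have total capacity at least $\alpha$ if the instance is initial, and at least $\min(\alpha,j\beta)$ if it is a newcomer with $j$ helpers that are not inner.
\end{lemma}
\begin{IEEEproof}
(a) For each member of $Z$, delete its storage edge or its $d$ incoming edges, whichever costs less. By induction on the order of creation, no covered out-vertex remains reachable from the source. (b) If the in-vertex is on the side of the source, as it must be for an initial instance, then the storage edge is cut. Otherwise the $j$ edges from those helpers are cut.
\end{IEEEproof}

\section{The Main Results}\label{sec:results}
We consider two questions. Question~1: How does $C_b$ grow with $b$? Question~2: Can a small memory improve the tradeoff curve of SHS even slightly?

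The following proposition answers Question~1 when a constant fraction of the nodes may be unavailable.

\begin{proposition}\label{prop:law}
Fix $d\ge2$ and $0<\delta\le1/2$. There are constants $c,n_0$ such that, for all $n\ge n_0$, $\delta n\le r\le(1-\delta)n$, $1\le k<n$, $b\ge0$ and $\alpha,\beta>0$,
\begin{equation}\label{eq:law}
\frac{\Psi}{c\log^4 n}\le\frac{C_b(n,k,d,r)}{\min(\alpha,\beta)}\le c\,\Psi\log^3 n,
\end{equation}
where
\[
\Psi=\min\Big\{k,\ n\big(2^{b/r}/n\big)^{\frac1{d-1}}\Big\}.
\]
The bounds for $b=0$ also hold for $C_{\SHS}$.
\end{proposition}

We call $C_b/(n\min(\alpha,\beta))$ the \emph{rate}. For $\alpha=\beta$ it is the usual code rate. The memory needed for a constant rate can be found to first order.

\begin{corollary}\label{cor:rate}
In the setting of Proposition~\ref{prop:law}, let $k\ge\delta n$.

(i) For every fixed $R>0$, a rate of at least $R$ requires $b\ge r\log n-O(n\log\log n)$.

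(ii) For every fixed $\epsilon>0$ there is $R>0$ such that $b=(1+\epsilon)r\log n$ gives a rate of at least $R$ for all large $n$.
\end{corollary}

Both statements follow from two non-asymptotic bounds.

\begin{proposition}[converse]\label{prop:converse}
If $d\ge2$ and $r\ge2$, then for every $b\ge0$,
\[
\frac{C_b(n,k,d,r)}{\min(\alpha,d\beta)}\le\min\Big\{k,\ 20n\log^3(2r)\big(2^{b/r}/r\big)^{\frac1{d-1}}\Big\}.
\]
\end{proposition}

\begin{proposition}[achievability]\label{prop:ach}
Let $d\ge2$, and let $g,a$ be integers with $1\le g\le n$ and $2d\le a\le n-r-1$. Put
\[
m=r+1+a,\qquad t=\big\lceil(8n/g)(8n/a)^d\big\rceil.
\]
There is a time-invariant scheme $A$ with at most $n+\log(4n)+m\log(2g-1)$ bits such that
\[
\frac{\capa(A)}{\min(\alpha,\beta)}\ge\frac{\min\{k,\ n(100t)^{-1/(d-1)}\}}{4\log^2(100t)}.
\]
If $g=1$ and $m=n$, then $A$ can be taken to be an SHS scheme.
\end{proposition}

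The logarithms in \eqref{eq:law} hide any modest gain, so Question~2 requires a different argument.

\begin{proposition}\label{prop:core}
Let $b\ge0$, and let $\ell$ be an integer with $9\sqrt{bn}+4\le\ell\le\min(r,n-k-1)$. Then, for all $\alpha,\beta>0$,
\begin{equation}\label{eq:core}
C_b(n,k,d,r)\le C_{\SHS}(n-\ell,k,d,r-\ell).
\end{equation}
\end{proposition}

The two systems in \eqref{eq:core} guarantee the same number $n-1-r$ of available nodes. The next result shows that the condition $b=O(n)$, with a small constant, which is implicit in Proposition~\ref{prop:core}, has the right order.

\begin{proposition}\label{prop:example}
Let $(k,d,r)=(3,2,n-4)$ and $n\ge10$. If $b\le(n-9)^2/(81n)$, then
\[
C_b=\min(\alpha,2\beta)+\min(\alpha,\beta),
\]
which is the value under BHS. If $b\ge n$, then $C_b=2\min(\alpha,2\beta)$, and no DHS scheme does better.
\end{proposition}

Before turning to the main proofs, we derive the asymptotic statements from Propositions~\ref{prop:converse} and~\ref{prop:ach}.

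\begin{IEEEproof}[Proof of Proposition~\ref{prop:law}]
The upper bound follows from Proposition~\ref{prop:converse}, since $r\ge\delta n$ and $\min(\alpha,d\beta)\le d\min(\alpha,\beta)$.

For the lower bound, first let $b\ge5n$. Apply Proposition~\ref{prop:ach} with
\[
a=\lceil n/\log n\rceil,\qquad g=\min\{n,\lfloor2^{(b-5n)/r}\rfloor\}.
\]
For large $n$ these values are admissible, and the memory is at most
\begin{multline*}
r\log g+r+n+\log(4n)+(a+1)\log(2n)\\
\le r\log g+5n\le b.
\end{multline*}
If $b<5n$, use the SHS scheme with $g=1$ and $a=n-r-1$. In both cases $a\ge n/\log n$ and $g\ge2^{-1-5/\delta}\min(n,2^{b/r})$. Hence $t=O((n/g)\log^d n)$ and $\log(100t)=O(\log n)$. Since $d/(d-1)\le2$ and $k<n$, Proposition~\ref{prop:ach} gives the lower bound in \eqref{eq:law}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rate}]
If the rate is at least $R$, then \eqref{eq:law} gives $b/r\ge\log n-(d-1)\log(cR^{-1}\log^3n)$, which is (i). For (ii), take $g=n$ and $a=\lceil\min(\epsilon,1)\delta n/2\rceil$ in Proposition~\ref{prop:ach}. Then $t=O(1)$, and the memory is at most $(1+\epsilon/2)r\log n+O(n)$.
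\end{IEEEproof}

\section{What $b$ Bits Cannot Achieve}\label{sec:converse}
This section proves Proposition~\ref{prop:converse}. By varying the unavailable set, an adversary can obtain about $r/d$ disjoint helper sets for a failed node. A dynamic scheme may record which of them was used and react later. We show that, if about $r$ nodes are repaired in a row, then for one of them many of these choices leave no trace in the state.

\subsection{Choices That the Scheme Forgets}
Fix a $b$-bit scheme and an integer $w$ with $1\le w\le r+1$. Put
\begin{equation}\label{eq:rho}
L=\Big\lfloor\frac{r+1-w}{d}\Big\rfloor+1,\qquad\rho=\big\lceil L2^{-b/w}\big\rceil.
\end{equation}
The next lemma refines the pigeonhole argument on final states that is standard for deterministic streaming algorithms, as in \cite{ams}.

\begin{lemma}\label{lem:branch}
Fix a time, a state, and a set $W$ of $w$ nodes. There are a node $F\in W$ and $\rho$ sequences of $w$ events such that, starting from that time and state:

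(i) each sequence fails every node of $W$ once;

(ii) all the sequences end in the same state;

(iii) the $\rho$ helper sets that they use for $F$ are pairwise disjoint and lie outside $W$.
\end{lemma}
\begin{IEEEproof}
List $W$ as $F_1,\dots,F_w$. Suppose that the first $i-1$ events have been chosen, and that the time and state are $\tau$ and $q$. Define
\[
U_1=W\setminus\{F_i\},\qquad U_{j+1}=U_j\cup D_\tau(q,F_i,U_j).
\]
Since $|U_L|=w-1+(L-1)d\le r$, the events $(F_i,U_1),\dots,(F_i,U_L)$ are allowed. Their helper sets are pairwise disjoint and avoid $W$.

These choices form an $L$-ary tree of depth $w$. At least $L^w2^{-b}$ leaves have the same final state. Keep these leaves and their ancestors. If every kept vertex had fewer than $L2^{-b/w}$ kept children, there would be fewer than $L^w2^{-b}$ kept leaves. So some vertex, say at depth $i-1$, has at least $\rho$ kept children. Take $F=F_i$, and extend $\rho$ of these children to kept leaves.
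\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:converse}}
We first repeat Lemma~\ref{lem:branch} to obtain a long sequence of independent choices. Let $N=n-w$. Fail every node once, so that all active instances are newcomers. Name $N$ of them $x_1,\dots,x_N$.

For $i=N+1,N+2,\dots$, perform the following round. Let $W$ consist of the $w$ nodes that do not hold $x_{i-N},\dots,x_{i-1}$. Play one of the $\rho$ sequences of Lemma~\ref{lem:branch}, and let $x_i$ be the new instance of its node $F$. Only nodes of $W$ fail in this round, so $x_{i-N+1},\dots,x_i$ are all active afterwards.

By induction and (ii), the time, the state, and the nodes holding the $x_j$ at the start of a round do not depend on the choices in earlier rounds. Thus every $i>N$ has $\rho$ fixed, pairwise disjoint $d$-subsets of $\{i-N,\dots,i-1\}$, which we call its \emph{options}. Any selection of one option for each $i$ is realized by an IFG of the scheme, in which the selected option indexes the helpers of $x_i$.

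Given a set $Z$ of positive integers, call $i$ \emph{derivable from $Z$} if $i\in Z$ or if some option of $i$ consists of integers derivable from $Z$.

\begin{lemma}\label{lem:merge}
Let $d\ge2$. For any such system of options there are $J\ge0$ and $Z\subseteq[(J+1)N]$ with
\[
|Z|\le5N\rho^{-1/(d-1)}\log^2(2\rho)
\]
such that $JN+1,\dots,(J+1)N$ are all derivable from $Z$.
\end{lemma}

The proof is in Appendix~\ref{app:merge}. Select the options used in these derivations, and stop after round $(J+1)N$. The last $N$ of the instances $x_i$ are active and are covered by $\{x_j:j\in Z\}$. Now fail each of the other $w$ nodes once, with the remaining $w-1$ unavailable. Then all active instances are covered, and Lemma~\ref{lem:cuts}(a) gives
\begin{equation}\label{eq:conv}
C_b\le5n\rho^{-1/(d-1)}\log^2(2\rho)\min(\alpha,d\beta).
\end{equation}

It remains to choose $w$. Lemma~\ref{lem:cuts}(a) also gives $C_b\le k\min(\alpha,d\beta)$, which proves the proposition if $b>r\log r$. Otherwise let $\lambda=\log(2r)\ge2$ and $w=r+1-\lfloor r/\lambda\rfloor$. Then $w\ge r(\lambda-1)/\lambda$ and $b\le r(\lambda-1)$, so
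\[
\frac bw\le\frac br+\frac{b}{r(\lambda-1)}\le\frac br+1.
\]
Moreover $r/(d\lambda)\le L\le r$. By \eqref{eq:rho},
\[
\frac{r2^{-b/r}}{2d\lambda}\le\rho\le r.
\]
Substituting in \eqref{eq:conv} and using $(2d\lambda)^{1/(d-1)}\le4\lambda$ completes the proof.

\section{What $b$ Bits Can Achieve}\label{sec:ach}
This section proves Proposition~\ref{prop:ach}. We attach repair rules to abstract \emph{positions} instead of nodes, and let a newcomer choose among $g$ free positions. This divides by $g$ the number of rules that each position needs, at a price of about $\log g$ bits per node. We pay that price for only $m$ nodes at a time, because the other nodes are never asked to help.

\subsection{Description of the Scheme}
Split the nodes into $f=\lceil n/g\rceil$ groups of size at most $g$, numbered $0,\dots,f-1$. Put
\begin{gather*}
N=(2g-1)f,\qquad\gamma=1/\log(100t),\\
\sigma=N(100t)^{-1/(d-1)}.
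\end{gather*}
Then $n\le N\le4n$. Below, a \emph{residue} is an element of $\mathbb Z_N$.

\begin{lemma}\label{lem:rules}
One can assign to each residue a list of $t$ $d$-subsets of $\mathbb Z_N$, called its \emph{rules}, such that:

(P1) if $V,H\subseteq\mathbb Z_N$ with $|V|\ge g$ and $|H|\ge a$, then some member of $V$ has a rule contained in $H$;

(P2) if $Y\subseteq\mathbb Z_N$ with $|Y|\le\sigma$, then at most $(1-\gamma)|Y|$ members of $Y$ have a rule contained in $Y$.
\end{lemma}

The proof is probabilistic and appears in Appendix~\ref{app:rules}.

{\bf Positions:} Each instance has an integer position, fixed for its lifetime and congruent modulo $f$ to the number of its group. The scheme has a pointer $p$ and a set of $m$ \emph{tracked} nodes. It maintains the following invariant. The active instances have distinct positions, the tracked ones lie in the \emph{window} $[p,p+N)$, and the others lie below $p$. The window contains $2g-1$ positions for each group, so the invariant can be arranged initially with $p=0$.

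{\bf Repair:} Consider an event $(F,U)$. Let $H$ be the set of residues of the positions of the tracked nodes outside $U\cup\{F\}$. Then $|H|\ge m-r-1=a$. Let $V$ be the set of residues of the window positions that belong to the group of $F$ and are not held by another node. Then $|V|\ge(2g-1)-(g-1)=g$.

By (P1), some residue in $V$ has a rule contained in $H$. Take the first such residue and rule in a fixed order. The tracked nodes whose residues form the rule are the helpers. The newcomer takes the window position with the chosen residue, and is tracked.

{\bf Moving the window:} If $F$ was not tracked before, there are now $m+1$ tracked nodes. The one with the smallest position, say $y$, ceases to be tracked, and $p$ becomes $y+1$. The invariant is preserved.

{\bf Memory:} These operations use only $p\bmod N$, the tracked set, and the residues of the tracked positions. The number of states is therefore at most $N2^n(2g-1)^m$, as claimed. If $g=1$ and $m=n$, then the window never moves and every node keeps its position, so one state suffices.

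\subsection{Analysis of the Scheme}
Consider any IFG of the scheme and any finite cut. The inner instances occupy at least $k$ distinct positions. Hence the cut has value at least $\min(\alpha,\beta)$, by Lemma~\ref{lem:cuts}(b) applied to the oldest inner instance. This proves the proposition if $\sigma<1$. Assume now that $\sigma\ge1$, and let $u=\min(k,\lfloor\sigma\rfloor)$.

For each position occupied by an inner instance, let its \emph{representative} be the oldest inner instance with that position. The initial instances are ordered arbitrarily for this purpose. Let $X$ consist of the $u$ positions with the oldest representatives. Call a member of $X$ \emph{paid} if its representative is initial or has a helper that is not inner. If $z$ members are paid, then the cut has value at least $z\min(\alpha,\beta)$ by Lemma~\ref{lem:cuts}(b).

Suppose that $i\in X$ is not paid. The helpers of its representative are inner and older, so their positions belong to $X$. These positions shared a window with $i$, so they are at distance less than $N$ from $i$. Their residues form a rule of $i\bmod N$.

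For integers $e$ and $h\ge0$, let $I_{e,h}=[(e-h)N,(e+h+1)N)$. Let $Y_{e,h}$ be the set of residues of $X\cap I_{e,h}$, and let $z_{e,h}$ be the number of paid positions in $I_{e,h}$. By the previous paragraph, each member of $Y_{e,h}$ either is the residue of a paid position in $I_{e,h}$, or is a member of $Y_{e,h+1}$ with a rule contained in $Y_{e,h+1}$. Since $|Y_{e,h+1}|\le u\le\sigma$, property (P2) yields
\[
|Y_{e,h}|\le z_{e,h}+(1-\gamma)|Y_{e,h+1}|.
\]
Iterating gives $|Y_{e,0}|\le\sum_{h\ge0}(1-\gamma)^hz_{e,h}$. Now sum over $e$. The intervals $I_{e,0}$ partition the integers and have length $N$, so $\sum_e|Y_{e,0}|=u$. Also $\sum_ez_{e,h}=(2h+1)z$. Therefore
\[
u\le z\sum_{h\ge0}(2h+1)(1-\gamma)^h\le\frac{2z}{\gamma^2}.
\]
Thus $z\ge\gamma^2\min(k,\sigma)/4$. As $N\ge n$, Proposition~\ref{prop:ach} follows.

\section{A Small Memory Is Almost Stationary}\label{sec:core}
We now prove Propositions~\ref{prop:core} and~\ref{prop:example}. The idea is to find a state and a small set of nodes whose failures restore that state after almost any repair.

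\subsection{Undoing a Repair}
In this subsection the scheme is time-invariant, with transition function $T$. For $K\subseteq[n]$, a \emph{$K$-word} is a finite, possibly empty, sequence of events in which only nodes of $K$ fail.

\begin{definition}
A node $F$ is \emph{$K$-reversible at} a state $q$ if, for every event $(F,U)$, some $K$-word leads from $T(q,F,U)$ to $q$.
\end{definition}

Enlarging $K$ preserves this property.

\begin{lemma}\label{lem:undo}
Let $|Q|\le2^b$, and let $s$ be an integer with $1\le s\le n/4$. There are a state $q$ and a set $K$ with $|K|<4s$ such that all but at most $5bn/s$ of the nodes outside $K$ are $K$-reversible at $q$.
\end{lemma}
\begin{IEEEproof}
A \emph{$W$-trap} is a minimal nonempty set of states that is closed under $W$-words. Distinct $W$-traps are disjoint, and every nonempty closed set contains one. Within a $W$-trap, every state can be reached from every other by a $W$-word.

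{\bf Step 1: Reversibility within a random set.} Choose a uniformly random set $W_{2s}$ of $2s$ nodes and a $W_{2s}$-trap $\Sigma_{2s}$. For $j=2s,\dots,s+1$, choose $F_j\in W_j$ uniformly, put $W_{j-1}=W_j\setminus\{F_j\}$, and let $\Sigma_{j-1}$ be a smallest $W_{j-1}$-trap contained in $\Sigma_j$. All ties are broken by a fixed rule. With $\eta_j=1-|\Sigma_{j-1}|/|\Sigma_j|$, we have
\[
\sum_{j=s+1}^{2s}\eta_j\le\sum_{j=s+1}^{2s}\ln\frac{|\Sigma_j|}{|\Sigma_{j-1}|}\le\ln|Q|\le0.7b.
\]
Fix $j$ with $\E\eta_j\le0.7b/s$. Choose $q$ uniformly in $\Sigma_j$, independently of $F_j$ given $W_{2s},\dots,W_j$.

If $\eta_j<1/2$, then $\Sigma_{j-1}$ is the only $W_{j-1}$-trap in $\Sigma_j$, because it is a smallest one. Every state of $\Sigma_j$ then reaches every state of $\Sigma_{j-1}$ by a $W_{j-1}$-word. Since $T(q,F_j,U)\in\Sigma_j$ for all $U$, the node $F_j$ is $W_{j-1}$-reversible at $q$ whenever $q\in\Sigma_{j-1}$. Thus, whether or not $\eta_j<1/2$, the conditional probability that reversibility fails is at most $2\eta_j$.

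Write $W=W_j$. It is a uniformly random $j$-set, and $F_j$ is uniform in $W$ given $(W,q)$. Hence the expected number of $F\in W$ that are not $(W\setminus\{F\})$-reversible at $q$ is at most $1.4jb/s$.

{\bf Step 2: Passing to the other nodes.} We use symmetrization by a second sample, in the manner of Vapnik and Chervonenkis \cite{vc}. List $W$ in random order as $u_1,\dots,u_j$. Choose distinct nodes $v_1,\dots,v_j$ uniformly outside $W$, and call their set $V$. Given $W$, these choices are independent of $q$. For each $q'\in Q$, let $I(q')$ be the set of $F\in W\cup V$ that are not $((W\cup V)\setminus\{F\})$-reversible at $q'$. Step~1 gives $\E|I(q)\cap W|\le1.4jb/s$. Put
\[
\Delta(q')=|I(q')\cap V|-2|I(q')\cap W|.
\]

Fix $q'$ and condition on the unordered pairs $\{u_i,v_i\}$. This determines $I(q')$, and the orientations of the pairs are independent and uniform. A pair with zero, one or two members in $I(q')$ contributes the factor $1$, $(\sqrt2+1/2)/2$ or $1/\sqrt2$, respectively, to the expectation of $2^{\Delta(q')/2}$. Each factor is at most $1$. By Jensen's inequality,
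\[
\E\Delta(q)\le2\log\sum_{q'\in Q}\E\,2^{\Delta(q')/2}\le2b.
\]
It follows that $\E|I(q)\cap V|\le2.8jb/s+2b$. By symmetry and $j>s$, we get $\Pr[v_1\in I(q)]\le5b/s$.

Let $K=(W\cup V)\setminus\{v_1\}$, so that $|K|<4s$. Given $(q,K)$, the node $v_1$ is uniform outside $K$. So for some value of $(q,K)$, at most a fraction $5b/s$ of the nodes outside $K$ are not $K$-reversible at $q$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:core}}
Let $A$ be a $b$-bit scheme. We first remove its dependence on time. Call $(n,\emptyset)$ the \emph{idle event}. For $\tau<\tau'$, consider the function that maps $(q,F,U)$ to the following pair: the helper set $D_\tau(q,F,U)$, and the state at the start of time $\tau'$ if $(F,U)$ occurs in state $q$ at time $\tau$ and idle events occur at times $\tau+1,\dots,\tau'-1$.

There are finitely many such functions. By Ramsey's theorem, there is an infinite sequence $\tau_1<\tau_2<\cdots$ all of whose pairs give the same function. This function defines a time-invariant $b$-bit scheme $A'$, with helper function $D$. Its initial state is the state of $A$ at the start of time $\tau_1$ after idle events only. Any sequence of events for $A'$ can be played in $A$ at times $\tau_1,\tau_2,\dots$, with the same helper sets, by inserting idle events. Discard the unreachable states of $A'$.

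Apply Lemma~\ref{lem:undo} to $A'$ with $s=\lfloor\sqrt{bn}\rfloor+1$. This is allowed since $4s\le\ell\le n$. The set $K$, the nodes that are not $K$-reversible at $q$, and node $n$ together number at most
\[
(4s-1)+5bn/s+1\le9\sqrt{bn}+4.
\]
Let $P$ be a set of exactly $\ell$ nodes containing all of them. On the nodes outside $P$, define an SHS scheme $B$ for $(n-\ell,k,d,r-\ell)$ by
\[
D_B(F,U)=D(q,F,U\cup P).
\]

Take any sequence of events for $B$. Drive $A'$ to the state $q$. Then, for each event $(F,U)$ in the sequence, play $(F,U\cup P)$ followed by a $K$-word that returns to $q$. Insert idle events to obtain a sequence for $A$. After $q$ is first reached, all the additional failures are in $P$, and no repair of a node outside $P$ uses a helper in $P$.

The resulting IFG of $A$ therefore contains a copy of the instances and repair edges of the IFG of $B$. The instances outside $P$ that are active when $q$ is first reached serve as its initial instances. A finite cut in the IFG of $B$ has all initial in-vertices on the side of the source. Extend it by placing all other vertices of the IFG of $A$ on that side. No new edge is cut, so $\capa(A)\le\capa(B)$. This proves \eqref{eq:core}.

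\subsection{Proof of Proposition~\ref{prop:example}}
We use two published facts. Every scheme has capacity at least the BHS value $\sum_{i=0}^{k-1}\min(\max(d-i,0)\beta,\alpha)$ \cite{dimakis}, which here is $\min(\alpha,2\beta)+\min(\alpha,\beta)$. Moreover, $C_{\SHS}(5,3,2,1)$ equals this value for all $(\alpha,\beta)$ \cite[Proposition~1]{aw}. If $b\le(n-9)^2/(81n)$, then Proposition~\ref{prop:core} applies with $\ell=n-5$, and the first claim follows.

The upper bound in the second claim is obtained as in \cite{aw}. Once all nodes have been repaired, a newcomer and its two helpers are covered by those two helpers. By Lemma~\ref{lem:cuts}(a), no DHS scheme exceeds $2\min(\alpha,2\beta)$.

To attain this value, we implement the clique-avoiding principle of \cite{aw} with one bit per node, regarded as a color. At least three nodes are available at every repair, so two of them have the same color. Choose these as the helpers, and give the newcomer the opposite color. The helper relation on instances is then bipartite.

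Consider the three oldest inner instances of a finite cut. Their inner helpers are among these three, and there are at most two helper relations among them. By Lemma~\ref{lem:cuts}(b), an instance with $e$ inner helpers contributes at least $\min(\alpha,(2-e)\beta)$. The oldest has $e=0$, and the other two values of $e$ sum to at most $2$. Since $2\min(\alpha,\beta)\ge\min(\alpha,2\beta)$, the cut has value at least $2\min(\alpha,2\beta)$. This completes the proof.

\section{Conclusion}\label{sec:conclusion}
For a fixed number $d\ge2$ of helpers and a constant fraction of unavailable nodes, we have determined the capacity of $b$-bit helper selection up to polylogarithmic factors. When $k$ is proportional to $n$, the passage from stationary performance to a constant rate takes about $r\log n$ bits. We have also shown that a scheme with $o(n)$ bits can be made to act as a stationary one on almost all nodes, once the others are unavailable.

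Two questions remain open. For $r=o(n)$, Proposition~\ref{prop:converse} still shows that a constant rate requires $(1-o(1))r\log r$ bits as $r$ grows with $d\ge 2$ fixed, but we have no matching construction. In addition, the rules of Lemma~\ref{lem:rules} are random, and an explicit choice would be desirable.

\appendices
\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
Let $B_j=\{jN+1,\dots,(j+1)N\}$. If $\rho\le4$, take $J=0$ and $Z=B_0$. Now let $\rho\ge5$, and put
\[
h=3\ln\rho,\qquad\pi=h/\rho,\qquad J=\lceil\log\rho\rceil.
\]
Then $1\le h\le\rho$. In each option, designate one element as its \emph{lead}.

We build $Z$ at random in $J$ stages, starting from the empty set. After stage $j$ there is a set $\Lambda_j\subseteq B_0$, and each $i\in B_j$ has a label in $\Lambda_j\cup\{*\}$. We maintain that $i$ is derivable from $Z$ if its label is $*$, and from $Z\cup\{y\}$ if its label is $y\in\Lambda_j$. Initially $\Lambda_0=B_0$, and each element of $B_0$ is its own label.

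Stage $j\ge1$ has three steps.
\begin{enumerate}
\item Call a label in $\Lambda_{j-1}$ \emph{heavy} if more than $\rho/h$ elements of $B_{j-1}$ carry it. Form $\Lambda_j$ by keeping every heavy label, and every other label of $\Lambda_{j-1}$ independently with probability $1/2$. Call an element \emph{usable} if it lies in $B_j$, or if it lies in $B_{j-1}$ and has a label in $\Lambda_j\cup\{*\}$.
\item Mark each element of $B_{j-1}\cup B_j$ independently with probability $\pi^{1/(d-1)}$, using fresh randomness. Add the marked elements to $Z$.
\item Process $i\in B_j$ in increasing order. If some option of $i$ has a usable lead and its other $d-1$ elements were marked in this stage, give $i$ the label of that lead. Otherwise add $i$ to $Z$ and give it the label $*$.
\end{enumerate}
The options of $i\in B_j$ consist of smaller elements of $B_{j-1}\cup B_j$. So the labels are well defined, and the stated property is maintained. After stage $J$, add $\Lambda_J$ to $Z$. All of $B_J$ is then derivable from $Z$.

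We bound the probability that a given $i\in B_j$ is added to $Z$ in the third step, conditionally on the earlier stages. The options of $i$ are disjoint. Hence, if $u$ of their $\rho$ leads are usable, this probability is $(1-\pi)^u\le e^{-\pi u}$.

A non-heavy label of $\Lambda_{j-1}$ that is carried by $v$ of the leads in $B_{j-1}$ has $\pi v\le1$. It contributes to $\E e^{-\pi u}$ the factor
\[
\tfrac12(1+e^{-\pi v})\le e^{-\pi v/3}.
\]
The inequality holds because the convex function $e^{x/3}+e^{-2x/3}$ is at most $2$ at $x=0$ and at $x=1$. Every remaining lead is certainly usable and contributes $e^{-\pi}$. The probability is therefore at most $e^{-\pi\rho/3}=1/\rho$.

There are at most $Nh/\rho$ heavy labels in each stage. Thus $\E|\Lambda_j|\le\frac12\E|\Lambda_{j-1}|+Nh/\rho$, and so $\E|\Lambda_J|\le N(1+2h)/\rho$. Altogether,
\begin{align*}
\E|Z|&\le J\big(2N\pi^{1/(d-1)}+N/\rho\big)+N(1+2h)/\rho\\
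&\le N\rho^{-1/(d-1)}(1+J)(1+2h).
\end{align*}
With $\mu=\log(2\rho)>3$, we have $1+J\le\mu+1$ and $1+2h\le4.2\mu-3$. Their product is at most $5\mu^2$, so some outcome has the required size.

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}
Choose all $Nt$ rules independently and uniformly among the $d$-subsets of $\mathbb Z_N$.

For (P1), fix $V$ and $H$. Since $a\ge2d$ and $N\le4n$, a rule is contained in $H$ with probability at least $((a-d+1)/N)^d\ge(a/8n)^d$. The members of $V$ have at least $gt$ rules, and $gt(a/8n)^d\ge8n\ge2N$. A union bound shows that (P1) fails with probability at most $4^Ne^{-2N}<1/3$, as $N\ge2$.

For (P2), fix a set $Y$ of size $y$ with $1\le y\le\sigma$. Each member of $Y$ has a rule contained in $Y$ with probability at most $t(y/N)^d\le1$, independently of the others. The probability that some set of size $y$ violates (P2) is thus at most
\begin{multline*}
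\binom Ny2^y\big(t(y/N)^d\big)^{(1-\gamma)y}\\
\le\Big[2e\,t^{1-\gamma}(y/N)^{d(1-\gamma)-1}\Big]^y.
\end{multline*}
As $\gamma<1/2$ and $d\ge2$, the expression in brackets is increasing in $y$. At $y=\sigma$ it equals
\[
2e\cdot100^{\gamma-1}(100t)^{\gamma/(d-1)}\le\frac{8e}{100}<\frac14,
\]
where we used $100^\gamma\le(100t)^\gamma=2$. Summing over $y$, (P2) fails with probability less than $1/3$. Both properties therefore hold for some choice of the rules.

\end{document}
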